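# The Price of Contextual Sycophancy Is a Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluators who are honest in some contexts and biased in others are usually handled by learning, from audits, when each can be trusted. We determine what is achievable when the honest set may change arbitrarily in every round. We assume a panel of fixed size, an honest set that always belongs to a known family $\mathcal S$, and reports with bounded second moments. Honest reports are unbiased and carry independent noise.

Let $D$ be the least degree of a real polynomial that equals $\pm1$ whenever all members of some set in $\mathcal S$ vote $\pm1$. Without audits, the minimax regret over $T$ rounds, $K$ arms and worst-case reward classes $\mathcal F$ of size $K^n$ is
$$T\min\{1,\ (K\log|\mathcal F|/T)^{1/(2D)}\},$$
up to a factor $O(\sqrt{\log K})$. It is linear if no such polynomial exists. Since $D$ is always odd, the only possible rates are $T^{1/2},T^{5/6},T^{9/10},\dots$ and $T$. With $b$ liars per round and an honest majority, $D=2b+1$, however large the majority.

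A weighted degree gives the minimax regret when evaluators respond at random with a known law. This covers sparse audits and auditors who may themselves lie. For linear rewards, full response and fixed $D$, an algorithm that solves one polynomial-size semidefinite program per round attains the optimal exponent of $T$.

## 1 Introduction

Learning systems are increasingly trained on the judgments of people and other models, whose reliability depends on the question asked. Ghasemi and Crowley [1] formalized this as the *Contextual Social Bandit*. They argued that a contextual majority of biased evaluators makes ground-truth audits necessary, and proposed learning a trust boundary for each evaluator. Their regret bound is $\tilde O(\sqrt{Td_{VC}/p_{\rm aud}}+d\sqrt T+\epsilon_{\rm tol}T)$. It requires fixed boundaries of bounded VC dimension and audits that reveal who is reliable. They leave non-stationary boundaries and corrupted audits open.

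Behind these limitations is a basic question: *what can be learned from a panel if one never finds out who is telling the truth?*

The smallest case is already surprising. Three evaluators each report a bit. Two report independent bits whose mean is the true reward, and the third, who may differ in each round, reports anything. The mean, the median and every other fixed aggregate can be made to misrank the arms. Yet sublinear regret is possible without audits, and the optimal rate is $T^{5/6}$. The reason is that
$$\mathrm{Maj}(u_1,u_2,u_3)=\tfrac12(u_1+u_2+u_3-u_1u_2u_3)$$
has degree three. We show that polynomial degree gives the answer for every pattern of dishonesty.

**Contributions.** All constants depend on the panel size $M$.

1. **A lower bound for every trust structure (Section 3).** We define a critical gap $\Delta^*$ by an optimization over polynomials and prove that regret $\Omega(T\Delta^*)$ is unavoidable. The hard instances have i.i.d. contexts and fixed bias functions.
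2. **An algorithm that never estimates trust (Section 4).** It compares candidate rewards in pairs, evaluating a polynomial on reports rescaled to each pair.
3. **A matching upper bound (Section 5).** For finite reward classes, the algorithm meets the lower bound up to $O(\sqrt{\log K})$, even against adaptive contexts and liars. We give an efficient version for linear rewards and full response. For two arms, full response and finite trust classes, we also find exactly when learning whom to trust stops being useful.
4. **Explicit rates (Section 6).** We solve the cases of honest majorities, trusted auditors, fallible auditors and a limited number of labels per round.

## 2 Related Work

**Robust bandits.** Most work bounds the total corruption [2], including recent work on multiple feedback sources [3], or bounds the fraction of corrupted rounds [4]. Here every round is corrupted. The closest work is [1]. We drop its trust-class and audit-fidelity assumptions, and use instead a known family of possible honest sets and independence of the honest noise. Appel and Kosoy [5] study decision making when each hypothesis specifies a convex set of outcome laws. Our model has this form, and our task is to find its rate.

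**Unreliable sources.** Dorfman et al. [6] study optimization with Byzantine workers that switch identity. Gradwohl [7] asks when randomly misaligned advisers can make their reports uninformative. In mean-shift contamination, independent noise also permits consistent estimation [8], through Fourier analysis of a known noise law. Our noise laws are unknown. Products of centered variables have been used to tolerate invalid instruments [9], an idea related to our scores.

**Adversary structures and Boolean degree.** General families of corruptible sets, and the condition that no two of them cover all parties, come from secure computation [10]. Polynomial degree is a classical measure of Boolean complexity [11], and its approximate version is dual to bounded indistinguishability [12]. To our knowledge, its role as the minimax exponent for learning from lying sources is new.

**Tools.** Estimation by pairwise tests goes back to Le Cam and Birgé [13]. We also use self-play by exponential weights [14], Catoni's influence function [15] and inverse-gap weighting [16, 17]. The efficient algorithm uses the online Newton step [18] with round-dependent projections [19]. The last lower bound uses soft covering [20].

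## 3 Problem Formulation

There are $K\ge2$ arms and $M$ evaluators, including any auditors. The learner knows the horizon $T$ and the following objects.

- A class $\mathcal F$ of functions $\mathcal X\times[K]\to[0,1]$ that contains the latent reward $R^*$.
- A *trust structure* $\mathcal S$, which is a nonempty family of nonempty subsets of $[M]$.
- The law of a random set $W\subseteq[M]$ of evaluators who respond. We write $\pi(A)=\Pr(A\subseteq W)$. *Full response* means $W=[M]$.
- A tolerance $\epsilon_{\rm tol}\ge0$.

**Definition 1 (Protocol).** In round $t$:

1. The adversary chooses a context $x_t$, and the learner chooses an arm $a_t$.
2. The adversary chooses an honest set $S_t\in\mathcal S$ and, for each evaluator, a law on $\mathbb R$ with second moment at most $4$. The laws of the members of $S_t$ have means within $\epsilon_{\rm tol}$ of $R^*(x_t,a_t)$.
3. Reports $y_{t,m}$ are drawn independently from these laws, and a fresh copy $W_t$ of $W$ is drawn independently. The learner sees $W_t$ and $(y_{t,m})_{m\in W_t}$.

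The adversary knows $R^*$ and the past, and may randomize. The liars can therefore collude. The latent regret is
$$\mathcal R_T=\mathbb E\sum_{t\le T}\Big[\max_aR^*(x_t,a)-R^*(x_t,a_t)\Big].$$
An instance is *static* if contexts are i.i.d., $S_t$ is a fixed function of $x_t$, and the laws are fixed functions of $(x_t,a_t)$. This is the context-dependent bias of [1]. Below, $c$ and $C$ denote positive constants that depend only on $M$.

**Definition 2 (Arbiter).** Write $u^A=\prod_{m\in A}u_m$, and let
$$U=\{u\in\{\pm1\}^M:\ u\equiv1\text{ on some }S\in\mathcal S\}.$$
An *arbiter* is a polynomial $Q(u)=\sum_{|A|\text{ odd}}c_Au^A$ that equals $1$ on $U$. Its support is $\{A:c_A\ne0\}$. The *degree* $D$ of $\mathcal S$ is the least degree of an arbiter, or $\infty$ if there is none.

This agrees with the definition in the abstract, since one can multilinearize a polynomial and keep its odd part. A multilinear function that is constant on the vertices of a cube is constant. Hence every arbiter satisfies
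$$Q(u)=s\quad\text{for all }u\in\mathbb R^M\text{ with }u\equiv s\text{ on some }S\in\mathcal S,\qquad s=\pm1.\tag{1}$$

An arbiter exists exactly when every two members of $\mathcal S$ intersect. Two disjoint members would contradict (1). If there are none, then $U$ and $-U$ are disjoint, and the multilinear extension of $\mathbf 1_U-\mathbf 1_{-U}$ is an arbiter.

**Definition 3 (Critical gap).** For $\xi>0$, let
$$\Delta^*(\xi)=\min\Big\{1,\ \min_{Q\text{ arbiter}}\ \max_{A\in\operatorname{supp}Q}\big(\xi/\pi(A)\big)^{1/(2|A|)}\Big\},$$
with $\xi/0=\infty$ and $\min\emptyset=\infty$.

Under full response, $\Delta^*(\xi)=\min\{1,\xi^{1/(2D)}\}$. In general,
$$\Delta^*(\xi)\le\Delta^*(\lambda\xi)\le\sqrt\lambda\,\Delta^*(\xi)\qquad(\lambda\ge1).\tag{2}$$

### 3.1 The Limits of Social Feedback

If a family of monomials cannot express an arbiter, the liars can remove all evidence from those monomials simultaneously. We encode binary reports by $v_m=2y_m-1$ and take densities with respect to the uniform law on $\{\pm1\}^M$.

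**Lemma 1 (Camouflage).** *Let $\mathcal J$ be a family of odd-size sets that does not contain the support of any arbiter, and let $0<\Delta\le c$. There are densities $\nu_{S,s}$, for $S\in\mathcal S$ and $s=\pm1$, with the following properties.*

1. *Under $\nu_{S,s}$, the coordinates in $S$ have mean $s\Delta$ and are independent of each other and of the rest.*
2. *$|\nu_{S,s}-1|\le C\Delta\le1/2$ everywhere.*
3. *Let $\nu_s$ be the average of $\nu_{S,s}$ over $S\in\mathcal S$. The KL divergence between the laws of $(W,v_W)$ under $\nu_-$ and $\nu_+$, in either order, is at most*
$$C\sum_{|A|\text{ odd},\ A\notin\mathcal J}\pi(A)\Delta^{2|A|}.$$

*Proof.* **Duality.** The linear system $\sum_{A\in\mathcal J}c_Au^A=1$ $(u\in U)$ has no solution. So there is a signed measure $\psi$ on $U$ with total mass $1$ such that
$$\hat\psi(A):=\sum_u\psi(u)u^A=0\qquad(A\in\mathcal J).$$

Assign each $u\in U$ to one set $S\in\mathcal S$ on which $u\equiv1$. Let $\psi'_S$ be the restriction of $\psi$ to the points assigned to $S$, and put
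$$\psi_S=|\mathcal S|\,\psi'_S+\big(1-|\mathcal S|\,\psi'_S(U)\big)\delta_{(1,\dots,1)}.$$
Each $\psi_S$ has mass $1$ and is supported where $u\equiv1$ on $S$. The average of the $\psi_S$ is $\psi$. For a given $M$ there are finitely many pairs $(\mathcal S,\mathcal J)$, so we may assume $\|\psi_S\|_1\le C$.

**Construction.** Define
$$\nu_{S,s}(v)=\sum_u\psi_S(u)\prod_{m=1}^M(1+s\Delta u_mv_m)=h_{S,s}(v)\prod_{m\in S}(1+s\Delta v_m),$$
where $h_{S,s}(v)=\sum_u\psi_S(u)\prod_{m\notin S}(1+s\Delta u_mv_m)$.

Both $\nu_{S,s}$ and $h_{S,s}$ have mean $1$, and both lie within $\|\psi_S\|_1((1+\Delta)^M-1)\le C\Delta$ of $1$. For small $c$ they are therefore densities, although $\psi_S$ is signed. Since $h_{S,s}$ depends only on coordinates outside $S$, properties 1 and 2 follow.

**Divergence.** The marginal density of $v_W$ under $\nu_s$ is
$$\sum_{A\subseteq W}(s\Delta)^{|A|}\hat\psi(A)v^A,$$
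which is at least $1/2$. The even terms do not depend on $s$. By Parseval's identity, the $\chi^2$ divergence given $W$ is at most $8\sum_{A\subseteq W,\ |A|\text{ odd}}\Delta^{2|A|}\hat\psi(A)^2$. Average over $W$ and use $\mathrm{KL}\le\chi^2$. ∎

**Theorem 2 (Lower bound).** *Fix any trust structure, any response law, and integers $K\ge2$ and $n,T\ge1$. There is a class with $|\mathcal F|=K^n$ on which every algorithm has*
$$\mathcal R_T\ge c\,T\,\Delta^*(Kn/T)$$
*for some static instance with binary reports and $\epsilon_{\rm tol}=0$.*

*Proof.* Let $\xi=Kn/T$ and $\Delta^*=\Delta^*(\xi)$. Put $\Delta=c_0\Delta^*$ for a small constant $c_0$, and let
$$\mathcal J=\{A:\ |A|\text{ odd},\ \pi(A)(\Delta^*)^{2|A|}>\xi\}.$$
An arbiter supported in $\mathcal J$ would contradict the definition of $\Delta^*$. So Lemma 1 applies, and the divergence in property 3 is at most $\rho:=Cc_0^2\xi$.

**Construction.** The context is a uniform pair $(j,z)\in[n]\times[8T^2]$. For $\sigma\in[K]^n$, let $R_\sigma((j,z),a)=(1+s\Delta)/2$, where $s=+1$ if $a=\sigma_j$ and $s=-1$ otherwise. For now, the adversary draws a fresh uniform $S_t$ in each round and draws the liars' bits from $h_{S_t,s}$. The reports then have law $\nu_s$.

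**Testing bound.** Fix $j$ and the other coordinates of $\sigma$. Let $P_a$ be the law of the transcript when $\sigma_j=a$, and let $P_0$ be its law when every arm has $s=-1$ at $j$. Let $N_a$ count the plays of $a$ at $j$. Then
$$\mathrm{KL}(P_0\|P_a)\le\rho\,\mathbb E_0N_a,\qquad\sum_a\mathbb E_0N_a=T/n.$$
The current context is independent of the past. Pinsker's and Jensen's inequalities thus give, for each $t$,
$$\frac1K\sum_aP_a(a_t=a\mid j_t=j)\le\frac1K+\sqrt{\frac{\rho T}{2Kn}}\le\frac34$$
when $c_0$ is small. The regret averaged over $\sigma$ is at least $T\Delta/4$.

**Static instances.** Now draw $S$ once for each context, and the liars' bits once for each context and arm, before play begins. Every realization is a static instance. The two experiments can be coupled to agree unless a context repeats, which has probability at most $1/16$. The average regret is still at least $3T\Delta/16$. ∎

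**Interpretation.** Detecting a reward gap $\Delta$ through the monomial $u^A$ takes about $1/(\pi(A)\Delta^{2|A|})$ rounds. The learner must wait until enough monomials are detectable to assemble an arbiter.

Voting does not achieve this, even with an overwhelming honest majority.

**Proposition 3 (Every aggregate can be misled).** *Suppose no evaluator belongs to all members of $\mathcal S$. For every $G:\{0,1\}^M\to\mathbb R$, there is a static two-arm instance in which the strictly worse arm has expected aggregate $\mathbb EG(y)$ at least that of the better arm.*

*Proof.* Extend $G$ multilinearly, so that independent binary reports with mean vector $\mu$ have expected aggregate $G(\mu)$.

Suppose $\partial_mG(r\mathbf 1)\ne0$ for some $m$ and $r\in(0,1)$. Take an honest set that omits $m$. On an arm with reward $r$, evaluator $m$ alone can push the expected aggregate strictly above $G(r\mathbf 1)$. By continuity, this exceeds the truthful aggregate of some arm with reward $r'>r$.

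If all these derivatives vanish, then $r\mapsto G(r\mathbf 1)$ is constant, and all truthfully reported arms tie. ∎

## 4 Methodology: The Arbiter Tournament

Let $\mathcal F$ be finite with $|\mathcal F|\ge2$, and set
$$\Lambda=\log|\mathcal F|+T\epsilon_{\rm tol}^2,\qquad\xi=K\Lambda/T,\qquad\Delta=\Delta^*(\xi).$$
If $\Delta=1$, any algorithm has regret at most $T\Delta$. Otherwise, take an arbiter $Q$ that attains the minimum in Definition 3. We fix one arbiter for each structure and support, so its coefficients are bounded by $C$. Define
$$\kappa(\delta)=\min_{A\in\operatorname{supp}Q}\pi(A)\,\delta^{2|A|}.$$
Then $\kappa(\Delta)=\xi$, and $\kappa(\delta)/\delta^2$ is nondecreasing in $|\delta|$. Also, $\kappa(\delta+\delta')\le4^M(\kappa(\delta)+\kappa(\delta'))$.

**Pairwise scores.** For candidate rewards $r\ne r'$ in $[0,1]$, the evidence for $r'$ against $r$ is
$$\Phi_t(r,r')=\kappa(r'-r)\sum_{A\in\operatorname{supp}Q}c_A\,\frac{\mathbf 1\{A\subseteq W_t\}}{\pi(A)}\prod_{m\in A}\frac{2y_{t,m}-r-r'}{r'-r}.$$
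We set $\Phi_t(r,r)=0$. Take $\epsilon_{\rm tol}=0$ for intuition. A rescaled honest report has mean $+1$ if the truth is $r'$, and $-1$ if it is $r$. By (1), the liars then have no influence on the expected score, although we do not know who they are.

**Action selection.** Given forecasts $\hat r_t(a)$, let $\mathrm{gap}_t(a)=\max_{a'}\hat r_t(a')-\hat r_t(a)$. Inverse-gap weighting plays $a$ with probability
$$q_t(a)=\frac1{\lambda_t+\gamma\,\mathrm{gap}_t(a)},\qquad\gamma=K/\Delta,\tag{3}$$
where $\lambda_t\in[1,K]$ makes the probabilities sum to one.

**Algorithm 1 (Arbiter Tournament).** Let $w_1$ be uniform on $\mathcal F$. Let $\eta=1/(6V)$, with $V$ as in Lemma 4. In each round:

1. Forecast $\hat r_t(a)=\sum_fw_t(f)f(x_t,a)$, and draw $a_t$ from (3).
2. Score each $f$ against the field:
$$g_t(f)=\sum_{f'}w_t(f')\,\Phi_t\big(f'(x_t,a_t),f(x_t,a_t)\big).$$
3. Update $w_{t+1}(f)\propto w_t(f)\big(1+\eta g_t(f)+\tfrac12\eta^2g_t(f)^2\big)$.

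## 5 Theoretical Analysis

Write $r^*=R^*(x_t,a_t)$. Let $\mathbb E_t$ condition on everything that precedes step 3 of round $t$ in Definition 1.

### 5.1 Consistency of the Tournament

**Lemma 4 (Scores).** *Let $V_0=\big(M\sum_A|c_A|6^{|A|}\big)^2$ and $V=4^MV_0$. The score $\Phi_t$ is antisymmetric, and for all $r,r'\in[0,1]$,*
$$\mathbb E_t\Phi_t(r,r^*)\ge\tfrac12\kappa(r-r^*)-V\epsilon_{\rm tol}^2,$$
$$\mathbb E_t\Phi_t(r,r')^2\le V\big(\kappa(r-r^*)+\kappa(r'-r^*)\big).$$
*If $\epsilon_{\rm tol}=0$, then $\mathbb E_t\Phi_t(r,r^*)=\kappa(r-r^*)$.*

*Proof.* Antisymmetry holds because every $|A|$ is odd.

For the second moment, put $\delta=r'-r$. Each numerator $2y_{t,m}-r-r'$ has $L^2$ norm at most $6$. By independence, the term of $\Phi_t$ indexed by $A$ has second moment at most
$$\frac{\kappa(\delta)^2c_A^2\,36^{|A|}}{\pi(A)\delta^{2|A|}}\le\kappa(\delta)\,c_A^2\,36^{|A|}.$$
Minkowski's inequality gives $\mathbb E_t\Phi_t^2\le V_0\kappa(\delta)$. Now split $\delta=(r'-r^*)+(r^*-r)$.

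For the mean, put $\delta=r^*-r\ne0$ and let $\mu_m=\mathbb E_ty_{t,m}$. Independence and multilinearity give
$$\mathbb E_t\Phi_t(r,r^*)=\kappa(\delta)Q(\bar u),\qquad\bar u_m=(2\mu_m-r-r^*)/\delta.$$
Replacing $\mu_m$ by $r^*$ for all $m\in S_t$ turns $Q(\bar u)$ into $1$, by (1). This replacement changes $\bar u^A$ by at most $M\epsilon_{\rm tol}6^{|A|}|\delta|^{-|A|}$. Since $\kappa(\delta)|\delta|^{-|A|}\le\sqrt{\kappa(\delta)}$,
$$|\mathbb E_t\Phi_t(r,r^*)-\kappa(\delta)|\le\epsilon_{\rm tol}\sqrt{V_0\kappa(\delta)}\le\tfrac12\kappa(\delta)+\tfrac12V_0\epsilon_{\rm tol}^2.\qquad∎$$

**Lemma 5 (Tournament).** *Let $\mathcal H$ be a finite set containing $h^*$. Let $k_t(h)\ge0$ be determined before the reports of round $t$ are drawn, with $k_t(h^*)=0$. Suppose antisymmetric scores satisfy*
$$\mathbb E_t\Phi_t(h,h^*)\ge\tfrac12k_t(h)-V\epsilon^2,\qquad\mathbb E_t\Phi_t(h,h')^2\le V\big(k_t(h)+k_t(h')\big).$$
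*Run the update of Algorithm 1 on $\mathcal H$, and put $e_t=\sum_hw_t(h)k_t(h)$. Then*
$$\mathbb E\sum_{t\le T}e_t\le24V(\log|\mathcal H|+T\epsilon^2).$$

*Proof.* Antisymmetry gives $\sum_hw_t(h)g_t(h)=0$. The normalizer of the update is therefore $1+\frac{\eta^2}2\sum_hw_t(h)g_t(h)^2$.

For all real $z$, we have $\log(1+z+z^2/2)\ge z-z^2/2$. Indeed, $(1+z+z^2/2)(1-z+z^2/2)\ge1$ and $\log(1-z+z^2/2)\le-z+z^2/2$. Hence
$$\log\frac{w_{t+1}(h^*)}{w_t(h^*)}\ge\eta g_t(h^*)-\frac{\eta^2}2g_t(h^*)^2-\frac{\eta^2}2\sum_hw_t(h)g_t(h)^2.$$
By the hypotheses and Jensen's inequality, the conditional mean of the right side is at least
$$\eta\big(\tfrac12e_t-V\epsilon^2\big)-\tfrac32\eta^2Ve_t=\eta\big(\tfrac14e_t-V\epsilon^2\big).$$
The left side sums over $t$ to at most $\log|\mathcal H|$. ∎

### 5.2 Regret Bound

Applying the usual squared-error analysis of (3) would lose a power of $K$. We avoid this by charging errors below $\Delta$ directly.

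**Lemma 6 (From forecasts to regret).** *Suppose*
$$\mathbb E\sum_t\big(|\hat r_t(a_t)-R^*(x_t,a_t)|-\Delta\big)_+^2\le C_0\Delta^2T/K.$$
*Then rule (3) gives $\mathcal R_T\le(4+C_0)\Delta T$.*

*Proof.* Fix a round and drop the index $t$. Write $R^*(x,a)=\hat r(a)+\beta_a+\zeta_a$, where $|\zeta_a|\le\Delta$ and $|\beta_a|=(|R^*(x,a)-\hat r(a)|-\Delta)_+$. If $a^*$ is optimal, the expected regret of the round is at most
$$2\Delta+\sum_aq(a)\,\mathrm{gap}(a)-\mathrm{gap}(a^*)+\beta_{a^*}-\sum_aq(a)\beta_a.$$
The first sum equals $(K-\lambda)/\gamma$. By the AM–GM inequality and (3),
$$\beta_{a^*}\le\frac\gamma4q(a^*)\beta_{a^*}^2+\frac\lambda\gamma+\mathrm{gap}(a^*),\qquad-\sum_aq(a)\beta_a\le\frac\gamma4\sum_aq(a)\beta_a^2+\frac1\gamma.$$
The total is at most $2\Delta+(K+1)/\gamma+\frac\gamma2\sum_aq(a)\beta_a^2$. Sum over the rounds, with $\gamma=K/\Delta$. ∎

**Theorem 7 (Upper bound).** *For every trust structure, every response law, every finite class with $|\mathcal F|\ge2$, and every adversary allowed by Definition 1, Algorithm 1 satisfies*
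$$\mathcal R_T\le C\,T\,\Delta^*\!\left(\frac{K\log|\mathcal F|}{T}+K\epsilon_{\rm tol}^2\right).$$

*Proof.* **Step 1: Estimation.** Apply Lemmas 4 and 5 with $k_t(f)=\kappa(f(x_t,a_t)-r^*)$. They give $\mathbb E\sum_te_t\le24V\Lambda$.

**Step 2: Forecast errors.** Since $\kappa(\delta)/\delta^2$ is nondecreasing and $\kappa(\Delta)=\xi$,
$$(|\delta|-\Delta)_+^2\le\Delta^2\kappa(\delta)/\xi.$$
The left side is convex in $\delta$. Jensen's inequality gives $(|\hat r_t(a_t)-r^*|-\Delta)_+^2\le\Delta^2e_t/\xi$.

**Step 3: Combine.** Since $\Lambda/\xi=T/K$, Lemma 6 applies with $C_0=24V$. ∎

**Tightness.** Let $\epsilon_{\rm tol}=0$. By (2) and Theorems 2 and 7, the minimax regret over classes of size $K^n$ lies between
$$c\,T\Delta^*(Kn/T)\qquad\text{and}\qquad C\sqrt{\log K}\;T\Delta^*(Kn/T).$$
For fixed $K$, the bounds match up to constants in $T$, $n$ and the whole response law. Fully adaptive liars are thus no more costly than static ones.

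### 5.3 An Efficient Algorithm for Linear Rewards

Algorithm 1 enumerates $\mathcal F$. For linear rewards, it suffices to maintain a vector of moments.

**Theorem 8.** *Assume full response, $D<\infty$ and $\epsilon_{\rm tol}=0$. Suppose $R^*(x_t,a)=\langle\theta^*,x_{t,a}\rangle\in[0,1]$, where $\theta^*$ and the observed features $x_{t,a}$ lie in the unit ball of $\mathbb R^d$. There is an algorithm with*
$$\mathcal R_T\le C\,d\,T\,\big(K\log(2T)/T\big)^{1/(2D)}.$$
*Each round requires one semidefinite program of size $\mathrm{poly}(d^D,K)$ and $\mathrm{poly}(d^D,K)$ further arithmetic operations.*

The exponent of $T$ is optimal for $d\ge2$, since the instances of Theorem 2 with $K=2$ and $n=1$ are linear.

*Proof.* **Step 1: Lifting.** Use an arbiter of degree $D$. Then $\kappa(\delta)=\delta^{2D}$ for $|\delta|\le1$. On $[0,1]^2$, the score is therefore a polynomial $\Phi_t(r,r')=\sum_{i,j}b_{ij}r^i(r')^j$ of degree at most $2D$.

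Let $\Theta=((\theta^*)^{\otimes j})_{j=0}^{2D}\in\mathbb R^N$, where $N\le(2D+1)d^{2D}$. For $w=(w^{(j)})_j\in\mathbb R^N$, put $m_j(w,a)=\langle w^{(j)},x_{t,a}^{\otimes j}\rangle$.

Let $\mathcal M_t$ consist of those $w$ such that, for every $a$, the sequence $(m_j(w,a))_{j\le2D}$ is the moment sequence of a probability measure on $[0,1]$. This set is closed and convex and contains $\Theta$. By the truncated Hausdorff moment theorem [21], it is described by the following conditions for each arm:
$$m_0=1,\qquad(m_{i+j})_{0\le i,j\le D}\succeq0,\qquad(m_{i+j+1}-m_{i+j+2})_{0\le i,j<D}\succeq0.$$

**Step 2: Update.** Start from $\Sigma_0=I$ and $\tilde w_1=0$, and take $\eta=1/V$. In round $t$, let $w_t$ be the projection of $\tilde w_t$ onto $\mathcal M_t$ in the $\Sigma_{t-1}$-norm. Forecast $\hat r_t(a)=m_1(w_t,a)$ and play by (3). Then set
$$g_t^{(j)}=\sum_ib_{ij}\,m_i(w_t,a_t)\,x_{t,a_t}^{\otimes j},\qquad\Sigma_t=\Sigma_{t-1}+\eta^2g_tg_t^\top,\qquad\tilde w_{t+1}=w_t+\eta\Sigma_t^{-1}g_t.$$

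**Step 3: Analysis.** Let $\mu_t$ be a measure with moments $m_j(w_t,a_t)$. Antisymmetry gives $\langle g_t,w_t\rangle=\iint\Phi_t\,d\mu_t\,d\mu_t=0$. Therefore
$$X_t:=\langle g_t,\Theta-w_t\rangle=\int\Phi_t(r,r^*)\,d\mu_t(r).$$
Put $e_t=\int|r-r^*|^{2D}d\mu_t(r)$. Lemma 4 gives $\mathbb E_tX_t=e_t$ and $\mathbb E_tX_t^2\le Ve_t$.

Projection does not increase the distance to $\Theta$, so
$$\|\tilde w_{t+1}-\Theta\|_{\Sigma_t}^2\le\|\tilde w_t-\Theta\|_{\Sigma_{t-1}}^2-2\eta X_t+\eta^2X_t^2+\eta^2g_t^\top\Sigma_t^{-1}g_t.$$
The last term is at most $\log(\det\Sigma_t/\det\Sigma_{t-1})$. The coefficients $b_{ij}$ have bounded second moments, so $\mathbb E\|g_t\|^2\le C$. Summing and using Jensen's inequality,
$$\eta\,\mathbb E\sum_te_t\le\|\Theta\|^2+\mathbb E\log\det\Sigma_T\le CN\log(2T).$$
Finish with Steps 2 and 3 of Theorem 7, taking $\xi=KN\log(2T)/T$ and $\Delta=\xi^{1/(2D)}$. If $\xi\ge1$, the claim is trivial. ∎

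### 5.4 When Learning to Trust Stops Paying

Suppose the learner is also given a class $\mathcal T$ of maps $\mathcal X\to\mathcal S$, with the promise that $S_t=\tau^*(x_t)$ for some $\tau^*\in\mathcal T$. If $|\mathcal T|\le2^\ell$, each evaluator's possible trust regions have VC dimension at most $\ell$.

**Theorem 9 (Crossover).** *Assume $K=2$, full response, $D<\infty$ and $\epsilon_{\rm tol}=0$. Let $n\ge1$ and $\ell\ge0$ be integers. In the worst case over classes with $|\mathcal F|\le2^n$ and $|\mathcal T|\le2^\ell$, the minimax regret is, up to constants,*
$$T\min\Big\{1,\ \sqrt{(n+\ell)/T},\ (n/T)^{1/(2D)}\Big\}.$$

Thus modeling trust improves the rate only while $\ell\ll n^{1/D}T^{1-1/D}$. Beyond that point, it is optimal to ignore $\mathcal T$.

*Proof.* **Upper bound.** The first term is trivial, and the third is Theorem 7. For the second, run the tournament on $\mathcal F\times\mathcal T$. Score $(f',\tau')$ against $(f,\tau)$ by
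$$(r'-r)(2y_{t,m}-r-r'),$$
where $r=f(x_t,a_t)$ and $r'=f'(x_t,a_t)$. Here $m$ is the least element of $\tau(x_t)\cap\tau'(x_t)$, which is nonempty because $D<\infty$. When one competitor is $(R^*,\tau^*)$, evaluator $m$ is honest. So Lemma 5 applies with $k_t(f,\tau)=(r-r^*)^2$, $V=72$ and $\epsilon=0$. Apply Lemma 6 with $\Delta=\sqrt{(n+\ell)/T}$.

**Lower bound.** Let $\Delta$ be a small constant $c_0$ times the displayed minimum. Use the contexts $(j,z)$ of Theorem 2. Arm 2 has reward $1/2$, and all evaluators report fair bits on it. Arm 1 has reward $(1+s_j\Delta)/2$, for uniform $s\in\{\pm1\}^n$. We reveal arm 1's reports in every round, which can only help the learner.

Suppose these reports are independent across rounds, with laws for $s_j=\pm1$ that have KL divergence at most $Cc_0^2n/T$. Flipping one $s_j$ then changes the transcript by at most $1/4$ in total variation, for small $c_0$. Each action is therefore wrong with probability at least $3/8$.

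If $\ell\le n+10$, this situation arises with all evaluators truthful, because the divergence is at most $C\Delta^2$.

If $\ell>n+10$, apply Lemma 1 with $\mathcal J$ equal to the odd sets of size less than $D$. The laws $\nu_\pm$ have divergence at most $C\Delta^{2D}\le Cc_0^2n/T$. It remains to imitate them with only $2^\ell$ trust maps.

Let $\mathcal T$ be a list of $2^\ell$ independent uniform maps $\mathcal X\to\mathcal S$, and choose $\tau^*$ uniformly from it. Draw the liars' bits in advance, as in Theorem 2. Condition on $s$ and on distinct contexts $x_1,\dots,x_T$. Under a map $\tau$, the reports have law $P_\tau=\prod_t\nu_{\tau(x_t),s_{j_t}}$. Its average over a uniform map is $P=\prod_t\nu_{s_{j_t}}$.

By independence of the maps and property 2 of Lemma 1,
$$\mathbb E_{\mathcal T}\,\chi^2\Big(2^{-\ell}\sum_{\tau\in\mathcal T}P_\tau\ \Big\|\ P\Big)\le2^{-\ell}\,\mathbb E_\tau\!\int\frac{P_\tau^2}{P}\le2^{-\ell}(1+C\Delta^2)^T\le2^{-\ell/2}.$$
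The last step uses $T\Delta^2\le2c_0^2\ell$. Since $\ell\ge12$, the expected total variation distance is at most $1/16$. Repeated contexts add at most $1/16$. So for some fixed $\mathcal T$, every algorithm errs in each round with probability at least $1/4$. Each error costs $\Delta/2$. ∎

## 6 Examples

Let $\epsilon_{\rm tol}=0$ and $\xi=Kn/T$. Each example computes $\Delta^*(\xi)$, which is the minimax regret per round up to the factors in Section 5.2.

### 6.1 Panels Without Audits

**At most $b$ liars.** Let $\mathcal S$ consist of all sets of size $M-b$, with full response. If $M\le2b$, two honest sets are disjoint and the regret is linear. This is the hostile-majority barrier of [1].

If $M>2b$, then $D=2b+1$. The majority of any $2b+1$ fixed coordinates is an arbiter. For the converse, average an arbiter $Q$ over the points with $j$ negative coordinates. By the standard symmetrization argument [11], this gives a polynomial in $j$ of degree at most $\deg Q$. It equals $1$ at $0,\dots,b$ and $-1$ at $M-b,\dots,M$. Its derivative is nonzero and has at least $2b$ roots by Rolle's theorem, so $\deg Q\ge2b+1$.

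For fixed $K$ and $n$, the minimax regret is therefore
$$\Theta\big(T^{1-1/(4b+2)}\big).$$
One roving liar forces $T^{5/6}$ on a panel of any fixed size $M\ge3$. Additional honest evaluators never improve the exponent.

**A hostile majority that needs no audits.** Let $\mathcal S$ be the lines of the projective plane of order five. In every round, 25 of the 31 evaluators may lie. Any two lines meet, so $D\le31$, and under full response the regret is sublinear. Audits are needed when two possible honest sets are disjoint, which a lying majority does not by itself imply.

**Labels per round.** Suppose $W$ is a uniform set of $k$ evaluators. Then $\pi(A)>0$ exactly when $|A|\le k$. The regret is linear if $k<D$, and has the full-response order if $k\ge D$. So $D$ is also the exact number of labels per round needed for learning.

### 6.2 The Price of Supervision

**A trusted auditor.** Start from a fully responding panel of degree $D\le\infty$. Add an evaluator $0$ who belongs to every honest set and responds with probability $p$. An audit is thus an unbiased noisy observation of the reward. Then
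$$\Delta^*(\xi)=\min\big\{1,\ \xi^{1/(2D)},\ \sqrt{\xi/p}\big\}.$$
The arbiter $u_0$ and the arbiters of the original panel attain these terms. Conversely, an arbiter that involves $u_0$ contains a monomial with $\pi(A)=p$, which costs at least $\min\{1,\sqrt{\xi/p}\}$. Any other arbiter is an arbiter of the original panel.

Audits therefore improve the worst-case rate exactly when $p\gg\xi^{1-1/D}$. For $D=\infty$, this gives matching upper and lower regret bounds with dependence $1/\sqrt p$.

**A fallible auditor.** Take $2b$ evaluators who always respond and one auditor who responds with probability $p$. Any $b$ of the $2b+1$ may lie. Since $D=M$, every arbiter contains the monomial in all the variables. Hence
$$\Delta^*(\xi)=\min\big\{1,\ (\xi/p)^{1/(4b+2)}\big\}.$$
The $2b$ evaluators alone give linear regret, and so does the auditor alone when $b\ge1$. Together they give sublinear regret whenever $pT/(Kn)\to\infty$.

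### 6.3 Limitations

Our constants depend on $M$ and may be very large. The lower bounds take the worst case over reward classes and context distributions, and particular classes may allow faster rates. We do not claim that the dependence on $\epsilon_{\rm tol}$ in Theorem 7, or on $d$ in Theorem 8, is optimal. Our audits differ from the binary probes of [1], whose bound can be smaller under that paper's assumptions. We report no experiments.

The assumption that liars cannot see the current honest reports cannot be dropped. Suppose that they can, and that no evaluator is always honest. Choose a uniform evaluator $m$ to lie, and let the others report truthfully. By choosing its conditional mean, $m$ can add any small term of the form $v_mk(v_{-m})$ to the density of the reports. Every nonconstant monomial has this form for some $m$. For a small constant gap, the reports can thus be made exactly uniform under both reward values, and the regret is linear.

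## 7 Conclusion

For a fixed panel with independent honest noise, the worst-case cost of contextual sycophancy is set by the polynomials that recognize the verdict of an honest set. Their existence decides whether audits are needed, their degree is the regret exponent, and their monomials determine the value of sparse or fallible supervision. One algorithm attains these rates without ever estimating who is honest. Natural next questions are the sharp dependence on panel size and adaptation to an unknown trust structure.
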